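# Polynomial-Time Compression of Locally Private Mechanisms with Computable Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Generic methods for compressing an $\varepsilon$-locally differentially private (LDP) mechanism take time exponential in $\varepsilon$. We remove this cost, with no loss of privacy, for mechanisms whose marginals can be estimated. Suppose that $\varepsilon\ge1$ and that the mechanism outputs $d$ bits, with probabilities within a factor $e^{\varepsilon}$ of uniform. Given shared randomness and estimates of the probabilities of partial assignments, our scheme is exactly $\varepsilon$-LDP and simulates the mechanism to total variation error $\eta$. It makes $\mathrm{poly}(\varepsilon,\log d,1/\eta)$ queries and sends $O(\varepsilon\log(1+d/\varepsilon)+\log(1/\eta))$ bits.

For constant error and $C\ln d\le\varepsilon\le d/12$, this length is optimal in the worst case, up to a constant factor, among all encoders making at most $e^{\varepsilon/3}$ queries of relative precision $e^{-\varepsilon}$. If marginals are available only in one fixed order, the optimal length in the same setting is $\Theta(d)$. As applications, we compress the Gaussian version of PrivUnit and exponential mechanisms with bounded convex losses in polynomial time.

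## 1 Introduction

In federated learning and analytics, a user randomizes her data before sending it to an untrusted server. The randomized report is often long, although an $\varepsilon$-LDP report carries only $O(\varepsilon)$ bits of information. A compression scheme replaces it with a short message, from which the server draws a report with almost the same distribution. The message itself must be private, even against a server that knows the shared randomness.

Shah et al. (2022) showed that this can be done at no cost in privacy. Their Modified Minimal Random Coding (MMRC) simulates any cap-based mechanism nearly losslessly, sends $O(\varepsilon)$ bits, and is exactly $\varepsilon$-LDP. However, its encoder examines exponentially many candidates in $\varepsilon$, as do those of Feldman and Talwar (2021) and Liu et al. (2024). This rules out the large budgets used for high-dimensional data (Bhowmick et al., 2018). Reducing this cost is the first open question of Shah et al.

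The natural remedy is to encode the report in small blocks, and it meets two obstacles. First, each block, conditioned on the earlier ones, may use a budget of order $\varepsilon$, so composition gives a poor guarantee. Second, the location of the informative coordinates may depend on the data, so adapting the blocks to them leaks information. We therefore ask: *how many bits does a polynomial-time encoder need if $\varepsilon$ may not increase at all?*

### 1.1 Our Contributions

We consider mechanisms on $\{0,1\}^d$ whose probabilities are within a factor $e^{\varepsilon}$ of uniform. The coordinates form $G$ layers of $n$ bits each. The encoder can estimate the probability of a partial assignment that fixes the first few layers and any subset of the next one. Thus $G=1$ allows all marginals, and $G=d$ describes an autoregressive model. Put
$$B:=\varepsilon G\ln(1+n/\varepsilon).$$

We first give a blockwise scheme that is exactly $\varepsilon$-LDP for any number of blocks (Theorem 3.1), and we bound its error (Theorem 3.2). We then show that one random choice of blocks, independent of the data, works for all these mechanisms. The resulting scheme runs in polynomial time and sends $O(B+\log(1/\eta))$ bits at error $\eta$ (Theorem 3.3).

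Next, we prove that $\Omega(B)$ bits are necessary for encoders making at most $e^{\varepsilon/3}$ queries of precision $e^{-\varepsilon}$ (Theorem 3.4). This is an unconditional query lower bound, and it allows any decoder and any shared randomness. For error $1/8$ and $C\ln d\le\varepsilon\le d/12$, the worst-case lengths at privacy $\varepsilon$ are as follows.

| Access to the mechanism | Number of queries | Bits |
|---|---|---|
| Density only | $O(e^{\varepsilon})$ | $O(\varepsilon)$ |
| All marginals | from $Cd^7$ to $e^{\varepsilon/3}$ | $\Theta(\varepsilon\log(d/\varepsilon))$ |
| $G$ layers | from $Cd^7$ to $e^{\varepsilon/3}$ | $\Theta(B)$ |
| One fixed order | from $Cd^7$ to $e^{\varepsilon/3}$ | $\Theta(d)$ |

Finally, we give two applications, both exactly $\varepsilon$-LDP. For each fixed $\gamma>0$, the Gaussian version of PrivUnit can be simulated in polynomial time with $(1+\gamma)\varepsilon\log e$ bits plus a logarithmic term (Theorem 4.1). Exponential mechanisms with bounded convex losses on a cube, rounded to finite precision, can be compressed in polynomial time from evaluations of the loss alone (Theorem 5.1).

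### 1.2 Related Work

Generic compression of LDP mechanisms goes back to Bassily and Smith (2015), who treated small $\varepsilon$. Feldman and Talwar (2021) use rejection sampling with a pseudorandom generator. Shah et al. (2022) prove that Minimal Random Coding (MRC; Havasi et al., 2019) is $2\varepsilon$-LDP. They recover $\varepsilon$ for cap-based mechanisms by confining the index probabilities between two thresholds. Our privacy proof follows this idea, but enforces the thresholds without enumerating the messages.

The Poisson private representation of Liu et al. (2024) is exact and $2\alpha\varepsilon$-private, for any $\alpha>1$. Flamich et al. (2026) apply an approximate version to each step of a diffusion model and add up the budgets of the steps. Bang and Lee (2026) show that exact simulation at the original privacy level has an extra communication cost, even without limits on time. For mean estimation, Asi et al. (2023) give fast mechanisms with nearly optimal error. To our knowledge, no earlier generic scheme is both polynomial in $\varepsilon$ and free of privacy loss.

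Several of our ingredients are known outside privacy:

- Havasi et al. (2019) apply MRC to random blocks of coordinates, and Flamich et al. (2020) encode a Gaussian as a sum of increments.
- Revealing coordinates in random order is a standard way to spread out information. It is used in parallel sampling (Anari et al., 2024), and with geometric block sizes in masked diffusion (Chen et al., 2025).
- Our correction step starts from the maximal coupling, as does speculative decoding (Leviathan et al., 2023).
- Our lower bound uses a form of heavy–light counting (Sleator and Tarjan, 1983).

Agustsson and Theis (2020) and Flamich and Wells (2024) study the hardness of non-private channel simulation without access to marginals.

## 2 Preliminaries

Throughout, $\varepsilon\ge1$, $\log$ has base two, and $a_+=\max\{a,0\}$. Running time counts arithmetic operations and tosses of coins with a computed bias.

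### 2.1 Admissible Mechanisms

Let $q(\cdot|x)$ be a mechanism with density $L_x$ relative to a reference distribution $p$. We call it *admissible* if, for all $x,x',z$,
$$L_x(z)\le e^\varepsilon L_{x'}(z)\qquad\text{and}\qquad e^{-\varepsilon}\le L_x(z)\le e^{\varepsilon}.$$
The first condition is $\varepsilon$-LDP. The second is the assumption on the reference made by Shah et al. (2022). Together they are equivalent to
$$\max\{1,L_x(z)\}\le e^\varepsilon\min\{1,L_{x'}(z)\}.\tag{1}$$
On $\{0,1\}^d$, the reference is always uniform.

### 2.2 Shared Randomness

A *$b$-bit scheme* has a shared random variable $u$, independent of $x$. The encoder sends one of at most $2^b$ messages $m$, with probability $\pi(m|x,u)$, and the decoder outputs $z_u(m)$. Any coins of the decoder can be included in $u$.

The scheme is $\varepsilon$-LDP if $\pi(m|x,u)\le e^\varepsilon\pi(m|x',u)$ for all $m,x,x',u$. It has *error* at most $\eta$ if, for every $x$, the law of its output is within total variation distance $\eta$ of $q(\cdot|x)$.

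### 2.3 Marginal Queries

Suppose that $p$ is a product distribution. For a partial assignment $v$, let $L_x(v)$ be the average of $L_x$ over the unassigned coordinates, so that $L_x(\emptyset)=1$. An *oracle of precision $\tau$* is a function $\tilde L_x$ satisfying
$$L_x(v)/\lambda\le\tilde L_x(v)\le\lambda L_x(v),\qquad\lambda:=1+\tau.$$
The encoder accesses $x$ only through this oracle.

On $\{0,1\}^d$ with $d=Gn$, a *pinning* assigns all of layers $1,\dots,g-1$, any subset of layer $g$, and nothing else, for some $g$. A *$G$-layer oracle* accepts pinnings as queries.

## 3 Main Results

We first describe a sampler whose message probabilities obey an upper bound. We then modify it to obtain a lower bound as well, which gives privacy. Last, we choose the blocks and show that the resulting length is optimal.

### 3.1 Blockwise Random Coding (BRC)

Let $p=p_1\times\dots\times p_J$, and write an output as $z=(y_1,\dots,y_J)$. The shared randomness contains independent candidates $c_{j,i}\sim p_j$ for $j\in[J]$ and $i\in[N]$. A message $m=(i_1,\dots,i_J)$ decodes to $z_u(m)=(c_{1,i_1},\dots,c_{J,i_J})$. Put $\mu:=N^{-J}$.

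> **Algorithm 1: BRC.** Start with $v=\emptyset$. For $j=1,\dots,J$:
>
> 1. Compute $\tilde w_i=\tilde L_x(v,c_{j,i})/(\lambda^2\tilde L_x(v))$ for all $i\in[N]$.
> 2. Set $i_j=i$ with probability $\tilde w_i/\max\{N,\sum_{i'}\tilde w_{i'}\}$. With the remaining probability, abort.
> 3. Append $c_{j,i_j}$ to $v$.
>
> Return $(i_1,\dots,i_J)$.

Unlike MRC, this sampler never divides by less than $N$. The weights telescope, so it returns $m$ with probability at most $\mu L_x(z_u(m))$. It is not yet private, because that probability may be much smaller and because aborts depend on $x$.

### 3.2 Modified Blockwise Random Coding (MBRC)

We supply the part $\min\{1,L_x\}$ of the density with uniformly random messages, and use BRC only for the part $(L_x-1)_+$. All draws below use independent private coins and the same $u$.

> **Algorithm 2: MBRC.**
>
> 1. Fill $R$ slots with uniformly random messages. Mark a slot holding $m$ as *vacant* with probability $1-\min\{1,\lambda\tilde L_x(z_u(m))\}$.
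> 2. Run BRC $R$ times. Keep each returned message $m$ as a *spare* with probability $(1-\lambda/\tilde L_x(z_u(m)))_+$.
> 3. Overwrite vacant slots with spares, using each spare at most once, until either runs out. All other slots retain their messages.
> 4. Send the message in a uniformly random slot.

**Theorem 3.1 (DP guarantee of MBRC).** *Consider any admissible mechanism with a product reference, any oracle of precision $\tau$, and any $J,N,R\ge1$. For all $m,x,u$,*
$$\mu\min\{1,L_x(z_u(m))\}\le\pi(m|x,u)\le\mu\max\{1,L_x(z_u(m))\}.\tag{2}$$
*In particular, MBRC is $\varepsilon$-LDP.*

The error is governed by the block weights $w_j:=L_x(y_{\le j})/L_x(y_{<j})$.

**Theorem 3.2 (Utility of MBRC).** *In the same setting, for every $M\ge1$, the total variation error on input $x$ is at most*
$$\sum_{j=1}^J\mathbb P_{q(\cdot|x)}(w_j>M)+J\sqrt{M/N}+4(J+1)\tau+1/\sqrt R.\tag{3}$$

Both proofs are in Appendix A. Taking $J=1$, $M=e^\varepsilon$ and $\tau\le\eta/16$ gives error $\eta$ with $\varepsilon\log e+2\log(1/\eta)+O(1)$ bits and $O(e^\varepsilon/\eta^4)$ density queries. This is the first row of the table.

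### 3.3 Compression in Polynomial Time

We reveal each layer in a shared random order. When $r$ coordinates of a layer remain, the next one carries $O(\varepsilon/r)$ nats on average, whatever the input and the past. Summing over $r$ gives $O(B)$ in total, and tells us where to cut the blocks without looking at the data.

**Theorem 3.3 (Polynomial-time compression).** *Let $\eta\in(0,1)$ and $Q=\lceil110B/\eta\rceil$. There is a single scheme with the following properties, for every admissible mechanism on $\{0,1\}^d$ and every $G$-layer oracle of precision $1/Q$:*

1. *It is $\varepsilon$-LDP and has error at most $\eta$.*
2. *It sends $O(B+\log(1/\eta))$ bits.*
3. *It makes $O(Q^7)$ queries and runs in time $\mathrm{poly}(d,Q)$.*

The proof is in Appendix B.

### 3.4 A Matching Lower Bound

The schedule above reserves bits for every scale of every layer, although any one input needs only $O(\varepsilon)$ bits. This is unavoidable. A fast encoder with a shorter message reveals the scale that its input uses.

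**Theorem 3.4 (Lower bound).** *There is an absolute constant $C_0$ with the following property. Let $\varepsilon\ge C_0$ and $12\varepsilon\le d=Gn\le e^{\varepsilon/2}$. There exist an admissible mechanism on $\{0,1\}^d$ and a $G$-layer oracle of precision $e^{-\varepsilon}$ such that, for every $\Delta\ge0$,*
$$b\ge e^{-\Delta}B/2560$$
*for every $b$-bit scheme that makes at most $e^{\varepsilon/3}$ queries, has error at most $1/8$, and whose transcript $(u,m)$ is $(\varepsilon+\Delta,1/8)$-LDP.*

The scheme may be designed for this particular mechanism and may use unlimited computation. The proof is in Appendix C.

Since $B\le d$, Theorem 3.3 with $\eta=1/8$ uses $O(d^7)$ queries and needs only precision of order $1/d$. The two theorems therefore give the remaining rows of the table, for a large enough absolute constant $C$.

## 4 Mean Estimation

PrivUnitG (Asi et al., 2022) is the Gaussian version of PrivUnit. Up to a fixed scaling of its output, it maps a unit vector $x\in\mathbb R^d$ to a vector $z$ whose density relative to $\mathcal N(0,I_d)$ is
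$$L_x(z)=c_2+(c_1-c_2)\mathbf 1\{\langle x,z\rangle\ge\theta\},\qquad c_2\le c_1\le e^\varepsilon c_2.$$
As for PrivUnit, we take $\theta\ge0$ and assume that the cap $\{\langle x,z\rangle\ge\theta\}$ is chosen with probability at least $1/2$. This mechanism releases information at an even rate, so it allows a shorter message than the general schedule.

**Theorem 4.1.** *For all $\gamma,\eta\in(0,1)$, there is an $\varepsilon$-LDP scheme that simulates this mechanism with error at most $\eta$, runs in time $d\,(2\varepsilon/\eta)^{O(1/\gamma^2)}$, and sends at most*
$$(1+\gamma)\,\varepsilon\log e+O\big(\gamma^{-1}\log(2\varepsilon/\eta)\big)\quad\text{bits}.$$

The proof is in Appendix D.

## 5 Exponential Mechanisms with Convex Losses

For each input $x$, let $\varphi_x:[0,1]^n\to[0,\varepsilon/2]$ be convex. Consider the mechanism that draws a point with density proportional to $e^{-\varphi_x}$ and reports the first $G$ binary digits of each coordinate. Let layer $g$ consist of the $g$-th digits. A pinning is then an axis-parallel box, whose probability can be estimated by log-concave integration.

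**Theorem 5.1.** *Given an evaluation oracle for $\varphi_x$, this mechanism can be simulated with error at most $\eta$ by an $\varepsilon$-LDP scheme that runs in time $\mathrm{poly}(n,G,\varepsilon,1/\eta)$ and sends $O(\varepsilon G\log(1+n/\varepsilon)+\log(1/\eta))$ bits.*

The proof is in Appendix E. It also shows that a small probability of a wrong estimate does not force us to give up pure privacy.

## 6 Conclusion and Future Work

Access to marginals allows admissible mechanisms on the cube to be compressed in polynomial time at their original privacy level. In the range of Theorem 3.4, the worst-case length is determined by how freely those marginals can be queried. Two questions remain.

**Exact simulation.** Our running time is polynomial in $1/\eta$. We do not know whether the same length allows exact simulation in polynomial time with a small additive loss in privacy.

**Stronger access.** Theorem 3.4 concerns encoders that see their input through an oracle of finite precision. It would be interesting to extend it to exact oracles, or to explicitly given inputs under a computational assumption.

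# Appendix

**Organization.** Appendix A analyzes MBRC. Appendices B and C prove the upper and lower bounds on the cube. Appendices D and E treat the two applications.

## A Modified Blockwise Random Coding

Fix $x$ and drop it from the notation. When $u$ is fixed, write $L(m)$ for $L(z_u(m))$. The precision of the oracle gives
$$\lambda^{-4}\,\frac{L(v,c_{j,i})}{L(v)}\le\tilde w_i\le\frac{L(v,c_{j,i})}{L(v)}.\tag{4}$$
BRC selects $i$ with probability at most $\tilde w_i/N$. Multiplying over the steps, for every $u$ and $j$,
$$\mathbb P(\text{BRC selects }i_1,\dots,i_j\mid u)\le N^{-j}L(c_{1,i_1},\dots,c_{j,i_j}).\tag{5}$$
In particular, the probability $\nu_u(m)$ that BRC returns $m$ is at most $\mu L(m)$.

For $s>0$ we have $\min\{1,\lambda^2s\}-\min\{1,s\}\le1-\lambda^{-2}\le2\tau$. Hence the marking probabilities in Algorithm 2 satisfy
$$\min\{1,L(m)\}\le\mathbb P(\text{not vacant}\mid m,u)\le\min\{1,L(m)\}+2\tau,\tag{6}$$
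$$(1-1/L(m))_+-2\tau\le\mathbb P(\text{spare}\mid m,u)\le(1-1/L(m))_+.\tag{7}$$

### A.1 Privacy: proof of Theorem 3.1

Fix $u$. The probability $\pi(m|x,u)$ is $1/R$ times the expected number of slots that hold $m$ at the end.

Non-vacant slots are never overwritten. By (6), the expected number of them holding $m$ is at least $R\mu\min\{1,L(m)\}$. This is the lower bound in (2).

A slot holding $m$ at the end either held it initially or received it as a spare. The expected number of initial copies is $R\mu$. By (5) and (7), the expected number of spares equal to $m$ is at most $R\mu(L(m)-1)_+$. Adding these gives the upper bound in (2). Privacy now follows from (1). ∎

### A.2 Utility: proof of Theorem 3.2

*Step 1: BRC rarely aborts.* Average (5) over $u$ and sum over the indices. This shows that the sub-probability law of the prefix $v$ with which BRC enters step $j$ is dominated by the law of $y_{<j}$ under $q$. The candidates of step $j$ are independent of everything before that step.

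Fix $v$. Let $W_i=L(v,c_{j,i})/L(v)$ and $W_i'=W_i\mathbf 1\{W_i\le M\}$. The $W'_i$ are i.i.d., with
$$\mathbb EW_i'=1-\mathbb P_q(w_j>M\mid v),\qquad\operatorname{Var}W_i'\le M\,\mathbb EW_i=M.$$
We use (4) and the inequality $(1-\lambda^{-4}s)_+\le(1-s)_++4\tau$, valid for $s\ge0$. The probability of aborting at this step is
$$\mathbb E\Big(1-\frac1N\sum_i\tilde w_i\Big)_+\le4\tau+\mathbb E\Big(1-\frac1N\sum_iW'_i\Big)_+\le4\tau+\mathbb P_q(w_j>M\mid v)+\sqrt{M/N}.$$
Let $a_u=1-\sum_m\nu_u(m)$ be the probability of an abort given $u$. Integrating over $v$ and summing over $j$ gives
$$\mathbb Ea_u\le\sum_j\mathbb P_q(w_j>M)+J\sqrt{M/N}+4J\tau.\tag{8}$$

*Step 2: few vacancies remain.* Fix $u$, and put $\alpha_u=\sum_m\mu\min\{1,L(m)\}$. By (6), a slot is vacant with probability at most $1-\alpha_u$. By (7) and $\nu_u\le\mu L$, a run of BRC yields a spare with probability at least
$$\sum_m\nu_u(m)\big(1-\min\{1,1/L(m)\}\big)-2\tau\ \ge\ 1-a_u-\alpha_u-2\tau.$$
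The numbers $V$ of vacancies and $S$ of spares are independent binomials. Thus $V-S$ has mean at most $R(a_u+2\tau)$ and variance at most $R/2$. Let $E$ be the event that the slot sent is vacant and was not overwritten. Then
$$\mathbb P(E\mid u)=\mathbb E[(V-S)_+\mid u]/R\le a_u+2\tau+1/\sqrt R.\tag{9}$$

*Step 3: the output law.* Outside $E$, the message comes from a non-vacant slot or is a spare. By (5)–(7),
$$\mathbb P(m\text{ is sent},E^c\mid u)\le\mu\big(\min\{1,L(m)\}+2\tau\big)+\mu(L(m)-1)_+=\mu(L(m)+2\tau).$$
For each fixed $m$, the word $z_u(m)$ has law $p$. So for every measurable set $A$,
$$\mathbb P(\text{output}\in A)\le q(A|x)+2\tau+\mathbb P(E).$$
Combining this with (8) and (9) proves (3). ∎

## B Compression in Polynomial Time

List the coordinates layer by layer, with an independent uniformly random order inside each layer. Just before step $t\in[d]$, let $r_t$ be the number of unlisted coordinates in the current layer. Define the deterministic cost
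$$h_t:=\min\{1,4\varepsilon/r_t\}.$$

**Lemma B.1.** *Let $z\sim q(\cdot|x)$ be independent of the order, and let $v_t$ be its restriction to the first $t$ listed coordinates. For $s<t$,*
$$\mathbb E\big[L_x(v_t)/L_x(v_s)\big]\le\exp(h_{s+1}+\dots+h_t).$$

*Proof.* Condition on the names and values of the first $t-1$ coordinates, and write $v=v_{t-1}$. The remaining bits have density $L_x(z)/L_x(v)\le e^{2\varepsilon}$ relative to uniform. Their KL divergence from uniform is therefore at most $2\varepsilon$ nats.

Let $(1+\beta_i)/2$ be the conditional probability that a remaining bit $i$ equals one. By subadditivity of entropy, the divergences of the individual bits from uniform sum to at most $2\varepsilon$. By Pinsker's inequality, the $i$-th divergence is at least $\beta_i^2/2$. Thus $\sum_i\beta_i^2\le4\varepsilon$.

The next coordinate is uniform among $r_t$ choices and independent of $z$. If it is $i$, the ratio $L_x(v_t)/L_x(v)$ equals $1\pm\beta_i$ with probability $(1\pm\beta_i)/2$, and so has mean $1+\beta_i^2$. Averaging over $i$ gives a conditional mean of at most $1+h_t\le e^{h_t}$. Iterated conditioning proves the lemma. ∎

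*Proof of Theorem 3.3.* The total cost satisfies
$$\sum_th_t\le G\sum_{r=1}^n\frac{8\varepsilon}{r+4\varepsilon}\le8\varepsilon G\ln\Big(1+\frac n{4\varepsilon}\Big)\le8B.$$
Since $\varepsilon\ge1$, we have $B\ge\ln2$, and so $\Lambda:=\ln Q\ge2$. Cut the steps greedily into consecutive blocks of cost at most $\Lambda$. Every block but the last has cost more than $\Lambda-1\ge\Lambda/2$. The number of blocks therefore satisfies
$$J\le1+16B/\Lambda\le10B.$$

Include the order in the shared randomness, and run MBRC on these blocks with $N=Q^4$, $R=Q^2$ and $\tau=1/Q$. Every query is a pinning. Theorem 3.1 gives privacy for each order.

Take $M=Q^2$. By Lemma B.1 and Markov's inequality, the average of $\mathbb P_q(w_j>M)$ over the order is at most $e^\Lambda/M=1/Q$. Total variation is convex, so averaging (3) over the order bounds the error by
$$(6J+5)/Q\le11J/Q\le\eta.$$
The length is
$$\lceil J\log N\rceil\le1+4\log Q+64B\log e=O(B+\log(1/\eta)).$$
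The encoder makes $O(RJN)=O(Q^7)$ queries, and all other work takes time $\mathrm{poly}(d,Q)$. ∎

## C The Lower Bound

We prove Theorem 3.4. Put
$$\tau=e^{-\varepsilon},\qquad T=\lfloor e^{\varepsilon/3}\rfloor,\qquad k=\lfloor\varepsilon\log e\rfloor-2,\qquad f=4k.$$
For large $\varepsilon$ we have $e^\varepsilon/8\le2^k\le e^\varepsilon/4$, $k\ge\varepsilon$, and $2f\le12\varepsilon\le d$.

### C.1 A random chain of scales

**Lemma C.1.** *There is an integer $K$ with $kK\ge B/16$, and a random chain $\emptyset=S_0\subset S_1\subset\dots\subset S_K\subseteq[d]$ with $|S_1|\ge f$, that has the following property. Fix $j\ge1$, a value of $S_j$, and a pinning. If the set $F$ of unassigned coordinates of $S_j$ has $|F|<f$, then*
$$\mathbb E\big[2^{|F\cap S_{j-1}|}\,\big|\,S_j\big]\le2^{k/4}.\tag{10}$$

*Proof.* Suppose first that $n<f$. Let $S_j$ consist of the first $j\lceil f/n\rceil$ layers, and take $K$ as large as possible. Each increment has size in $[f,2f)$, so $K\ge d/(4f)$ and $kK\ge d/16\ge B/16$. A pinning that leaves a coordinate of $S_{j-1}$ unassigned leaves all of $S_j\setminus S_{j-1}$ unassigned. Hence $|F|<f$ implies $F\cap S_{j-1}=\emptyset$.

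Now suppose that $n\ge f$, and put $I=\lfloor\log_{32}(n/f)\rfloor$. Order each layer uniformly at random. For $g=1,\dots,G$ and then $i=I,\dots,0$, take the union of the first $g-1$ layers and the first $\lfloor n/32^i\rfloor$ coordinates of layer $g$. This gives $K=G(I+1)$ sets. Since $\ln(1+n/\varepsilon)\le\ln(7n/f)\le6(I+1)$, we have $kK\ge B/6$.

Each $S_j$ has at least $f$ coordinates in its last layer, so $|F|<f$ forces $F$ to lie in that layer. Within that layer, and given $S_j$, the set $S_{j-1}$ is a uniformly random subset of $S_j$ of a fixed relative size at most $1/32$, possibly zero. Therefore
$$\mathbb E\big[2^{|F\cap S_{j-1}|}\,\big|\,S_j\big]=\sum_{F'\subseteq F}\mathbb P(F'\subseteq S_{j-1}\mid S_j)\le(1+1/32)^{4k}\le2^{k/4}.\qquad∎$$

### C.2 The mechanism and its oracle

Draw the chain and an independent uniform $j\in[K]$. Then draw $H:\{0,1\}^{S_j}\to\{0,1\}$ with independent $\mathrm{Bernoulli}(2^{-k})$ values.

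Call $H$ *regular* if the average of $2^kH$ over every subcube of dimension at least $f$ lies in $[1-\tau/4,1+\tau/4]$. By Chernoff's bound and a union bound, $H$ is irregular with probability at most
$$2\cdot3^d\exp(-2^{3k}\tau^2/48)\le2\cdot3^d\exp(-e^{\varepsilon}/24576)\le0.01.$$
The last step uses $d\le e^{\varepsilon/2}$ and $\varepsilon\ge C_0$.

The inputs of the mechanism are the triples $x=(j,S_j,H)$ with $H$ regular. For a partial assignment $v$, let $A(v)$ be the average of $2^kH$ over the subcube of $\{0,1\}^{S_j}$ consistent with $v$. Define
$$L_x(z)=\frac{1+2^kH(z|_{S_j})}{1+A(\emptyset)},\qquad\text{so that}\qquad L_x(v)=\frac{1+A(v)}{1+A(\emptyset)}.$$
The denominator lies in $[1.9,2.1]$ and $2^k\le e^\varepsilon/4$, so the mechanism is admissible. Call $z$ *marked* if $H(z|_{S_j})=1$. The marked words have probability $A(\emptyset)/(1+A(\emptyset))\ge0.49$ under $q(\cdot|x)$.

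Call a query *small* if it leaves fewer than $f$ coordinates of $S_j$ unassigned. The oracle answers $(1+A(v))/2$ to a small query and $1$ to any other. By regularity, it has precision $\tau$. These answers are also defined for irregular $H$. In that case we run the encoder anyway, and send an arbitrary message if it fails to produce one within $T$ queries.

### C.3 The encoder can only find marked words that are light

Given $u$, let $\#(v)$ be the number of messages whose decoded word extends $v$. Call $y\in\{0,1\}^{S_j}$ *heavy* if
$$\#(y)>2^{-k/4}\,\#(y|_{S_{j-1}}),$$
and *light* otherwise. A word $z$ is heavy or light *at $j$* according to its restriction to $S_j$. Every assignment to $S_{j-1}$ has at most $2^{k/4}$ heavy extensions.

Let the encoder make one extra query, at its decoded word. Say that a small query *exposes* all points of its subcube. If that query leaves $F\subseteq S_j$ unassigned, it exposes at most $2^{k/4}2^{|F\cap S_{j-1}|}$ heavy points.

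The queries are determined by $j,S_j,H,u$ and the encoder's coins. Given these, $S_{j-1}$ still has its conditional law given $S_j$. So by (10), the expected number of exposed heavy points is at most $(T+1)2^{k/2}$.

Now condition instead on the chain, $j$, $u$ and the coins. This fixes the set of heavy points. The answers depend on $H$ only at exposed points, so each newly exposed point has $H=1$ with conditional probability $2^{-k}$. The expected number of exposed heavy points with $H=1$ is therefore at most $(T+1)2^{-k/2}$, which is at most $0.01$ for $\varepsilon\ge C_0$.

The restriction of the output to $S_j$ is exposed, and the scheme has error at most $1/8$ on every regular input. Hence
$$\mathbb P(H\text{ regular, output marked and light at }j)\ge0.99\,(0.49-1/8)-0.01\ge0.35.\tag{11}$$

### C.4 A short message is light at few scales

Fix $u$, the chain and a decoded word $z$. The counts $\#(z|_{S_j})$ are nonincreasing in $j$, start at no more than $2^b$, and are always at least one. Each light index divides the count by at least $2^{k/4}$. So $z$ is light at no more than $4b/k$ indices.

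Now run the encoder on one fixed input $x_0$. Its transcript is independent of the chain, $j$ and $H$. Its output is light at $j$ with probability at most $4b/(kK)$. Given the transcript, the chain and $j$, the output is marked with probability $2^{-k}$.

For each fixed chain and regular $x$, "marked and light at $j$" is an event of the transcript $(u,m)$. Apply the privacy guarantee to this event, for the inputs $x$ and $x_0$, and average. With (11) this gives
$$0.35\le e^{\varepsilon+\Delta}\,2^{-k}\,\frac{4b}{kK}+\frac18\le\frac{32e^\Delta b}{kK}+\frac18.$$
Thus $b\ge e^{-\Delta}kK/160\ge e^{-\Delta}B/2560$. ∎

## D Simulating PrivUnitG

We prove Theorem 4.1. Let $\bar\Phi$ be the standard Gaussian tail. Since $c_2\le1\le c_1\le e^\varepsilon c_2$, the mechanism is admissible. Also $1/2\le c_1\bar\Phi(\theta)\le e^{\varepsilon-\theta^2/2}/2$, so $\theta^2\le2\varepsilon$. Put
$$Q=\lceil25\varepsilon^2/\eta\rceil,\qquad\ell=\ln Q,\qquad s=\gamma/7,\qquad J=\lceil s^2\varepsilon/\ell\rceil\le\varepsilon.$$

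Take $p_j=\mathcal N(0,I_d/J)$, and give $(y_1,\dots,y_J)$ the density $L_x(y_1+\dots+y_J)$. This lifted mechanism is admissible, and the sum of its blocks has the desired law. For $j<J$,
$$L_x(y_{\le j})=c_2+(c_1-c_2)\,\bar\Phi\Big(\frac{\theta-\langle x,y_1+\dots+y_j\rangle}{\sqrt{1-j/J}}\Big),$$
which the encoder can compute to precision $1/Q$.

We bound the block weights by comparison with a shifted Gaussian. Define
$$\xi_j=\theta\langle x,y_j\rangle-\frac{\theta^2}{2J},\qquad D_j=\frac{1+e^{\xi_1+\dots+\xi_j}}2,\qquad\kappa=\sqrt{2\pi}(1+\theta)\le7\varepsilon.$$
Then $D_J$ is the density of the equal mixture $q'$ of $p$ and $\mathcal N(\theta x/J,I_d/J)^{\otimes J}$, and $D_j$ is the density of its first $j$ blocks.

We have $(c_1-c_2)\bar\Phi(\theta)\le1$ and the standard bound $\bar\Phi(\theta)\ge e^{-\theta^2/2}/\kappa$. On the cap, $\sum_j\xi_j\ge\theta^2/2$. It follows that $L_x\le2\kappa D_J$, and by averaging that $L_x(y_{\le j})\le2\kappa D_j$ for all $j$. Moreover,
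$$\mathbb P_q\big(L_x(y_{<j})<D_{j-1}/Q\big)\le\mathbb E_pD_{j-1}/Q=1/Q.$$
Outside this event,
$$w_j\le2\kappa Q\,D_j/D_{j-1}\le Q^2\max\{1,e^{\xi_j}\}.$$

Under either component of $q'$, the variable $\xi_j$ is Gaussian with mean at most $\varepsilon/J$ and variance at most $2\varepsilon/J$. It therefore exceeds $t:=\varepsilon/J+2\sqrt{\varepsilon\ell/J}$ with probability at most $1/Q$. Since $q\le2\kappa q'$, the choice $M=Q^2e^t$ gives
$$\mathbb P_q(w_j>M)\le(1+14\varepsilon)/Q.$$

Run MBRC with $N=\lceil MQ^2\rceil$, $R=Q^2$ and $\tau=1/Q$. It is $\varepsilon$-LDP by Theorem 3.1. By (3), its error is at most $(J(6+14\varepsilon)+5)/Q\le25\varepsilon^2/Q\le\eta$. For the length, we use $\ell J\le s^2\varepsilon+\ell$ and $2\sqrt{\varepsilon\ell J}\le s\varepsilon+\ell J/s$ to get
$$J\ln N\le\varepsilon+2\sqrt{\varepsilon\ell J}+5\ell J\le(1+7s)\varepsilon+(5+1/s)\ell.$$
Finally, $\varepsilon/J\le\ell/s^2$ gives $N=Q^{O(1/s^2)}$, and hence the stated running time. ∎

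## E Simulating Exponential Mechanisms

We prove Theorem 5.1. The normalized density lies in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$, and so do its averages over cells. The rounded mechanism is therefore admissible on $\{0,1\}^{nG}$. For a pinning $v$, the value $L_x(v)$ is the average of $e^{-\varphi_x}$ over a box, divided by its average over the cube.

We use the following consequence of the rounding and integration algorithms of Lovász and Vempala (2006). Given an evaluation oracle for a log-concave function from $[0,1]^n$ to $[e^{-\varepsilon},1]$, its integral can be estimated within a factor $1+\tau$, with probability at least $1-\delta$, in time $\mathrm{poly}(n,\varepsilon,1/\tau,\log(1/\delta))$. After rescaling the box to the unit cube, this estimates $L_x(v)$ with the same kind of guarantee. We replace any nonpositive estimate by $1$.

Run the scheme of Theorem 3.3 with target error $\eta'=\eta/3$, and put $\delta=\eta'\mu/3$. Estimate each pinning with its own private coins and with failure probability $3^{-d}\delta$, reusing the answer if a query repeats. This takes polynomial time, because $\log(3^d/\delta)=O(d+\log(1/\eta))$. With probability $\eta'$, discard the result and send a uniformly random message.

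There are at most $3^d$ pinnings. So with probability at least $1-\delta$, the private coins define an oracle of the required precision, and (2) holds conditionally on those coins. Before the last randomization, each side of (2) therefore holds up to an additive $\delta$. By (1), the final message probabilities satisfy
$$\pi(m|x,u)-e^\varepsilon\pi(m|x',u)\le(1+e^\varepsilon)\delta-(e^\varepsilon-1)\eta'\mu\le0,$$
since $(e^\varepsilon+1)/(e^\varepsilon-1)<3$ for $\varepsilon\ge1$. The scheme is thus $\varepsilon$-LDP, and its error is at most $\eta'+\delta+\eta'\le\eta$. ∎
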